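\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\BE}{\overline{\mathcal E}}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Linear convergence of CBO for min-max problems]{Linear convergence of particle consensus methods for generic nonconvex-nonconcave min-max problems}
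\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borghi, Huang and Qiu introduced a zero-order method for min-max problems in which all minimizing particles share one population of maximizing particles. Its convergence is known in the mean-field limit when the best response is unique and almost constant. We analyze the time-discrete method with finitely many particles, for an open and dense class of $C^2$ objectives with interior solutions. These objectives need not have a saddle point and may have several worst cases. If the number of worst cases is one or is maximal, the suitably tuned method converges linearly to the global solution and to all its worst cases, and polylogarithmically many particles reach accuracy $\varepsilon$. In the other cases we prove a polynomial lower bound for tracking the solution by best-particle selection, and we remove this obstruction by taking the consensus weights from a matrix game. With an extrapolated consensus point, $O(\log\log(1/\varepsilon))$ particles and $O(\log(1/\varepsilon))$ steps then suffice for every objective in the class.
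\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}

Robust design and adversarial training lead to sequential problems
\begin{equation}\label{minmax}
\min_{x\in\CX\subset\R^{d_1}}\ \max_{y\in\CY\subset\R^{d_2}}\TE(x,y),
\end{equation}
in which $x$ is chosen first and $y$ replies. Without convexity and concavity the order of play matters, and solutions are defined through the envelope $\BE(x):=\max_{y\in\CY}\TE(x,y)$.

\begin{definition}
A pair $(x^*,y^*)$ is a \emph{global min-max solution} if $x^*$ minimizes $\BE$ and $y^*$ maximizes $\TE(x^*,\cdot)$. We call every such $y^*$ a \emph{worst case}.
\end{definition}

Borghi, Huang and Qiu \cite{BHQ} search for these solutions with $N$ pairs of particles $(X^i,Y^i)$. Each $Y^i$ moves towards the best response to $X^i$ that the $Y$-population currently contains. Each $X^i$ moves towards the particle that does best against these responses. No inner problem is ever solved. The danger is that the $Y$-population, as it concentrates, stops representing the envelope.

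\begin{example}\label{ex1}
Let $\TE(x,y)=x^2-(y-3x)^2$ on $[-1,1]\times[-4,4]$. Then $\BE(x)=x^2$ and the solution is $(0,0)$. Against the single response $y=0$, however, every $x\ne0$ looks better than the solution. The responses must stay as widely spread as the $X$-particles.
\end{example}

\begin{example}\label{ex2}
Let $\TE(x,y)=(x_1+x_2)y+(x_1-x_2)^2-(y^2-1)^2$ on $[-1,1]^2\times[-2,2]$. The minimizer $x^*=0$ has the two worst cases $\pm1$, and it no longer looks optimal if either is forgotten. Moreover, $\BE$ has a ridge: it grows linearly across the line $x_1+x_2=0$ and quadratically along it.
\end{example}

These features survive small perturbations of $\TE$. We ask whether a small swarm can cope with them, and how its size must grow with the accuracy $\varepsilon$. A bound polynomial in $1/\varepsilon$ says little here, since a random sample of polynomial size already contains an $\varepsilon$-solution.

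\subsection{Literature review}

Consensus-based optimization (CBO) originates in \cite{PTTM,CCTT}, and its global convergence in mean-field law was proved in \cite{FKR}. A version for saddle points appears in \cite{HQR}, with uniform-in-time propagation of chaos in \cite{BDEZ}. A multiscale version for multi-level problems appears in \cite{HHKK}.

The closest results concern the method of \cite{BHQ} itself. Theorem 3.1 there shows that the mean-field dynamics reaches any prescribed accuracy, provided that the best response is unique and has a small Lipschitz constant, in particular one below $1/32$. This excludes all three benchmark problems of that paper, whose authors suggest that the condition may be removable. Huang and Warnett \cite{HW} proved well-posedness and a mean-field limit on bounded time intervals, with rate up to $N^{-1/2}$. An argument through this limit needs at least of order $\varepsilon^{-2}$ particles. The finite-particle bounds for other CBO methods in \cite{FKR,FHKM,CSRKE} contain a similar Monte Carlo term. For minimization, the best-particle rule is studied directly in \cite{BHW}. Among other zero-order methods for games, \cite{Akimoto} obtains linear convergence under strong convexity-concavity, and \cite{Lehre} bounds the runtime of coevolution on a discrete bilinear game.

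Several of our ingredients have older sources. The nondegeneracy conditions, apart from a coupling condition, are those of the local reduction in semi-infinite programming \cite{HK}. Once the worst cases have been identified, that reduction permits fast Newton-type methods. Exchange methods \cite{BF} avoid forgetting by storing past responses. The swarm studied here neither identifies the worst cases nor keeps an archive. Matrix games between two populations are used in \cite{MGB,FP}, and linear programming steps for minimax problems go back at least to \cite{Madsen}. Our extrapolation is in the spirit of \cite{Popov}. Contracting patterns, and their tendency to stall at kinks, are familiar from direct search \cite{KLT}. Tuning a swarm to the edge of collapse is proposed in \cite{Blackwell}, and the benefit of sampling all scales is analyzed in \cite{DRWW}.

\subsection{Contribution}

We work with the projected Euler--Maruyama scheme and use no mean-field approximation. Our assumption holds on an open and dense set of $C^2$ objectives with interior solutions (Proposition \ref{prop:generic}). The number $m$ of worst cases then lies between $1$ and $d_1+1$. Put $d=\max\{d_1,d_2\}$ and fix a failure probability.
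\begin{enumerate}[(1)]
\item If $m\in\{1,d_1+1\}$, the method of \cite{BHQ}, with sharp weights and weak noise in the $X$-population, converges linearly to $x^*$ and to \emph{all} worst cases. Accuracy $\varepsilon$ takes $K=O(\log(1/\varepsilon))$ steps and $O(K^d\log K)$ particles (Theorem \ref{thm:main}). This covers every generic problem with $d_1=1$, including the three benchmarks.
\item With weights taken from a matrix game on the same function values, this holds for every $m$. With an extrapolated consensus point, $O(\log\log(1/\varepsilon))$ particles suffice, and the total number of evaluations is $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ (Theorem \ref{thm:main}).
\item If $m=1$, weak noise is not needed. At a critical noise level, which depends on neither $\TE$ nor $\varepsilon$, the original method has polylogarithmic cost with the same drift and noise in both populations (Theorem \ref{thm:critical}).
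\item If $2\le m\le d_1$, best-particle selection needs polynomial cost to track the solution, unless the noise is itself polynomially small in $\varepsilon$ (Theorem \ref{thm:ridge}). This is the reason for the new weights in (2).
\end{enumerate}
The constants depend on the objective and may be exponential in the dimension. The gain is in the dependence on $\varepsilon$ and in the class of objectives.

The proof of (1) and (2) rests on the pairing of $X^i$ with $Y^i$. A particle $X^i$ that approaches $x^*$ from a fixed direction keeps its partner attached to one worst case, so none is forgotten. Because the best response moves, the partner lags behind it. The noise is proportional to this lag, and so it resamples the responses at the current scale in every step. The dependence of the best response on $x$, which must be small in \cite{BHQ}, is thus what prevents collapse.

Section \ref{sec:dynamics} defines the dynamics and Section \ref{sec:main} proves the main theorem. Section \ref{sec:critical} treats critical noise. Section \ref{sec:ridge} contains the lower bound and the benchmarks. Two auxiliary proofs are in the Appendix.

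\section{The particle dynamics}\label{sec:dynamics}

Let $\CX$ and $\CY$ be compact axis-parallel boxes with nonempty interior, and let $\TE\in C^2(\CX\times\CY)$. We write $B(x,r)$ for the closed Euclidean ball, $\odot$ for the coordinatewise product, $\Pi$ for the projection onto a box, and $\nu$ for a coordinate index. The initial pairs $(X_0^i,Y_0^i)$, $i\in[N]=\{1,\dots,N\}$, are i.i.d.\ with a density bounded above and below by positive constants on $\CX\times\CY$. They evolve by
\begin{equation}\label{scheme}
\begin{aligned}
X^i_{k+1}&=\Pi_\CX\big[M_k+\chi^i_k\odot(X^i_k-M_k)\big],\\
Y^i_{k+1}&=\Pi_\CY\big[R^i_k+\psi^i_k\odot(Y^i_k-R^i_k)\big].
\end{aligned}
\end{equation}
The entries of $\chi_k^i$ have law $\mc N(a_1,b_1^2)$ and those of $\psi_k^i$ have law $\mc N(a_2,b_2^2)$. All are independent of each other and of the initial data. In terms of drift, diffusion and step size, $a_1=1-\lambda_1\Delta t$ and $b_1=\sigma_1\sqrt{\Delta t}$, and likewise for $a_2,b_2$. We always assume $0<a_1<1$.

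The response to $x$ is
\begin{equation}
R_k(x)=\frac{\sum_jY_k^j\,e^{\beta\TE(x,Y_k^j)}}{\sum_je^{\beta\TE(x,Y_k^j)}},\qquad R_k^i=R_k(X_k^i).
\end{equation}
The current estimate of $x^*$ is $P_k=\sum_i\pi_iX_k^i$, with one of two choices of the probability vector $\pi$.
\begin{itemize}
\item \emph{Gibbs weights:} $\pi_i$ is proportional to $\exp(-\alpha\TE(X_k^i,R_k^i))$.
\item \emph{Game weights:} for a fixed $\Gamma\ge\frac12\sup\|\nabla_{xx}^2\TE\|$, the pair $(n,\pi)$ is a measurably chosen solution of
\begin{equation}\label{game}
\min_{n\in[N]}\ \min_\pi\ \max_{j\in[N]}\ \sum_i\pi_i\big(\TE(X_k^i,Y_k^j)+\Gamma|X_k^i-X_k^n|^2\big).
\end{equation}
\end{itemize}
Problem \eqref{game} consists of $N$ matrix games, each a linear program. We allow $\alpha=\infty$ and $\beta=\infty$, meaning that the best particle is selected, with ties going to the smallest index. The consensus point is either
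\begin{equation}
M_k=P_k\quad(\emph{plain})\qquad\text{or}\qquad M_k=P_k+\frac{a_1}{1-a_1}(P_k-P_{k-1})\quad(\emph{extrapolated}),
\end{equation}
where $P_{-1}:=P_0$. Gibbs weights with the plain consensus point give the anisotropic method of \cite{BHQ}, with the projection used in its experiments. Every variant uses $O(N^2)$ evaluations of $\TE$ per step, and its output is $(P_k,R_k(P_k))$.

The rate at which a particle approaches a fixed target is the Lyapunov exponent
\[
\gamma(a,b):=\EE\log|a+bZ|,\qquad Z\sim\mc N(0,1).
\]
It is continuous for $b>0$ and satisfies
\begin{equation}\label{gamma}
\gamma(a,b)<\log a\quad(0<b\le a),\qquad\qquad\gamma(a,1)<0<\gamma(a,2)\quad(0\le a\le1).
\end{equation}
For the first claim put $s=b^2/a^2$. Symmetry and Jensen's inequality give $2(\gamma-\log a)\le\log\EE|1-sZ^2|$. This expectation is convex in $s$, equals $1$ at $s=0$, and equals $4/\sqrt{2\pi e}<1$ at $s=1$. For the second, write $(a/b+Z)^2$ as a chi-square variable with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $a^2/(2b^2)$. Each unit of $J$ raises the expected logarithm by a number in $(0,2]$. Hence $0\le\gamma(a,b)-\log b-\EE\log|Z|\le a^2/(2b^2)$, and $\EE\log|Z|=-0.635\ldots$

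\section{Global convergence with finitely many particles}\label{sec:main}

\begin{assum}\label{assum}
The objective has the following properties.
\begin{enumerate}[(i)]
\item There are an interior point $x^*$ of $\CX$ and $c>0$ with $\BE(x)\ge\BE(x^*)+c|x-x^*|^2$ on $\CX$.
\item The set of worst cases $\CY^*=\{y_1^*,\dots,y_m^*\}$ is finite and interior to $\CY$, and each $\nabla^2_{yy}\TE(x^*,y_l^*)$ is negative definite.
\item The vectors $g_l=\nabla_x\TE(x^*,y_l^*)$ are affinely independent, and $\sum_lw_lg_l=0$ for some $w_l>0$ with $\sum_lw_l=1$.
\item None of the matrices $A_l=-\big[(\nabla^2_{yy}\TE)^{-1}\nabla^2_{yx}\TE\big](x^*,y_l^*)\in\R^{d_2\times d_1}$ has a zero row.
\end{enumerate}
\end{assum}

\begin{rmk}
The matrix $A_l$ is the derivative of the $l$-th branch of the best response, and it may be arbitrarily large. Condition (iii) forces $m\le d_1+1$. It says that $g_1=0$ when $m=1$.
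\end{rmk}

The assumption is generic in the following sense. The proof is in the Appendix.

\begin{proposition}\label{prop:generic}
Let $\mc O\subset C^2(\CX\times\CY)$ be the open set of objectives whose global min-max solutions are all interior. The objectives satisfying Assumption \ref{assum} form an open and dense subset of $\mc O$, on which $m$ is locally constant.
\end{proposition}

In the auxiliary results and proofs we normalize $x^*=0$ and $\BE(0)=0$. The letters $c,C$ denote positive constants that may depend on $\TE$, the boxes, the initial density, $\Gamma$, and any parameters declared fixed. They never depend on $N$, on time, or on the accuracy. Condition (iv) is not used before Theorem \ref{thm:main}.

\begin{lem}\label{lem:local}
There are $r_0,c_0,C_0>0$ and $C^1$ maps $y_l$ on $B(0,r_0)\subset\CX$, with $y_l(0)=y_l^*$ and $Dy_l(0)=A_l$, such that the following holds. The functions $\phi_l(x)=\TE(x,y_l(x))$ are $C^2$ with $\nabla\phi_l(0)=g_l$, and for $|x|\le r_0$ and $y\in\CY$,
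\begin{equation}\label{sandwich}
\max_l\big\{\phi_l(x)-C_0|y-y_l(x)|^2\big\}\le\TE(x,y)\le\max_l\big\{\phi_l(x)-c_0|y-y_l(x)|^2\big\}.
\end{equation}
For every $x\in\CX$, each maximizer of $\TE(x,\cdot)$ lies within $C_0|x|$ of $\CY^*$.
\end{lem}

\begin{proof}
The implicit function theorem, applied to $\nabla_y\TE=0$, gives $y_l$. Then $\nabla\phi_l(x)=\nabla_x\TE(x,y_l(x))$ is $C^1$. The lower bound in \eqref{sandwich} is Taylor's formula. For $y$ in small fixed balls around the $y_l^*$, the upper bound follows from strong concavity. Outside these balls $\TE(x,y)\le\phi_1(x)-c$ if $r_0$ is small, so it suffices to decrease $c_0$. For $|x|\le r_0$ every maximizer is therefore one of the $y_l(x)$, which gives the last claim. For $|x|>r_0$ that claim holds once $C_0r_0\ge\diam\CY$.
\end{proof}

In particular $\BE=\max_l\phi_l$ near $0$. If $m=d_1+1$, then $0$ is interior to $\conv\{g_l\}$, so $\max_l\langle g_l,x\rangle\ge c|x|$. Together with (i), this gives
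\begin{equation}\label{growth}
c|x|^p\le\BE(x)\le C|x|^p\quad\text{on }\CX,\qquad p=\begin{cases}2,&m=1,\\1,&m=d_1+1.\end{cases}
\end{equation}

We next say how sharp the weights have to be.

\begin{definition}\label{def:resolve}
The weights \emph{resolve the scale $h$} if both of the following hold.
\begin{enumerate}[(a)]
\item Either $\beta=\infty$, or $\beta\ge h^{-2}\log N$ and $\TE(x,\cdot)$ has a unique maximizer for every $x$.
\item Either game weights are used, or Gibbs weights are used with $h^{-2}\log N\le\alpha\le\infty$ and $m\in\{1,d_1+1\}$.
\end{enumerate}
\end{definition}

Such weights also resolve all larger scales. We take $\beta=\infty$ when maximizers are not unique because an average of two of them can be a poor response. Finite $\alpha$ and $\beta$ enter only through the entropy bound
\begin{equation}\label{entropy}
\sum_j\pi_jv_j\ge\max_jv_j-\beta^{-1}\log N\qquad\text{for }\pi_j\propto e^{\beta v_j}.
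\end{equation}
The next two statements are deterministic, and we omit the time index. They take the place of the quantitative Laplace principles in \cite{FKR,BHQ}.

\begin{lem}\label{lem:response}
Suppose that the weights resolve the scale $h$, that $|x|\le r_0$, and that some $Y^j$ lies within $\rho\ge h$ of a maximizer of $\TE(x,\cdot)$. Then for some $l$,
\begin{equation}\label{response}
\BE(x)-\phi_l(x)+c_0|R(x)-y_l(x)|^2\le\BE(x)-\TE(x,R(x))\le C\rho^2.
\end{equation}
\end{lem}

\begin{proof}
The first inequality is the upper bound in \eqref{sandwich}. The lower bound gives $\max_j\TE(x,Y^j)\ge\BE(x)-C_0\rho^2$, which settles the case $\beta=\infty$. If $\beta<\infty$, then $m=1$. With $\pi_j\propto e^{\beta\TE(x,Y^j)}$, Jensen's inequality, \eqref{sandwich} and \eqref{entropy} give
\[
c_0|R(x)-y_1(x)|^2\le\BE(x)-\sum_j\pi_j\TE(x,Y^j)\le C_0\rho^2+h^2.
\]
Now apply the lower bound in \eqref{sandwich} at $y=R(x)$.
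\end{proof}

\begin{proposition}\label{prop:laplace}
There are $\bar h\in(0,1]$ and $C_1$ with the following property. Let the weights resolve a scale $h\le\bar h$, put $S=\conv\{X^1,\dots,X^N\}$, and suppose that
\begin{enumerate}[(a)]
\item $0\in\conv\{X^i:|X^i|\le h\}$ (for Gibbs weights it suffices that some $|X^i|\le h$);
\item for every $x\in S$, each maximizer of $\TE(x,\cdot)$ lies within $h+\bar h|x|$ of some $Y^j$.
\end{enumerate}
Then $|P|\le C_1h$, and $\dist(R(x),\CY^*)\le C_1(h+|x|)$ for all $x\in S$.
\end{proposition}

\begin{proof}
The bound on $R(x)$ follows from \eqref{response} if $|x|\le r_0$, and is trivial otherwise. We claim that for small $\bar h$,
\begin{equation}\label{model}
\TE(x,R(x))\ge\tfrac12\BE(x)-Ch^2\qquad(x\in S).
\end{equation}
If $|x|\le r_0$, the gap $\BE(x)-\TE(x,R(x))$ is at most $Ch^2+C\bar h^2|x|^2$ by \eqref{response}, and we use Assumption \ref{assum}(i). If $|x|>r_0$, then $\BE(x)\ge cr_0^2$, so it suffices that the gap tends to zero uniformly as $\bar h\to0$. For $\beta=\infty$ this follows from Lipschitz continuity. For $\beta<\infty$, \eqref{entropy} shows that $R(x)$ is the mean of a probability measure under which $\TE(x,\cdot)$ has average at least $\BE(x)-C\bar h$. Along any sequence with $\bar h\to0$, a subsequence of the points $x$ and of these measures converges. The limit measure is the point mass at the unique maximizer, so the gap tends to zero. This proves \eqref{model}.

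For Gibbs weights, combine \eqref{growth}, \eqref{model} and \eqref{entropy}:
\[
c|P|^p\le\sum_i\pi_i\BE(X^i)\le2\sum_i\pi_i\TE(X^i,R^i)+Ch^2\le2\min_i\BE(X^i)+Ch^2\le Ch^p.
\]

For game weights, let $v$ be the optimal value of \eqref{game}. The function $x\mapsto\TE(x,y)+\Gamma|x-X^n|^2$ is convex, so $\max_j\TE(P,Y^j)\le v$. By (a) there is a probability vector $\pi'$ supported on $\{i:|X^i|\le h\}$ with $\sum_i\pi'_iX^i=0$. Take $n$ in its support. The linear terms in Taylor's formula at $x=0$ cancel, and hence
\[
v\le\max_j\TE(0,Y^j)+\Gamma h^2+4\Gamma h^2\le5\Gamma h^2.
\]
The case $\beta=\infty$ of \eqref{model} now gives $c|P|^2\le\BE(P)\le Ch^2$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\TE$ satisfy Assumption \ref{assum}. Fix $r\in(0,1]$, $a=a_1\in(0,1)$, $a_2\in\R$ and $b_2>0$ with
\begin{equation}\label{faster}
\gamma(a_2,b_2)<\log a.
\end{equation}
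There is a constant $C_*$ with the following property. Let $K\ge2$ be an integer and $\delta\in(0,1/2)$. Put $L=K$ for the plain consensus point and $L=1$ for the extrapolated one. Suppose that
\begin{equation}\label{size}
N\ge C_*L^d\log(K/\delta),\qquad0\le b_1\le\frac1{C_*KL\sqrt{\log(N/\delta)}},
\end{equation}
and that the weights resolve the scale $a^K/(C_*L)$. Then with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}[(a)]
\item For every $k\le K$,
\[
|P_k-x^*|\le ra^k,\qquad\dist(R_k(P_k),\CY^*)\le ra^k,\qquad\max_l\min_j|Y_k^j-y_l^*|\le ra^k.
\]
\item For every $k\ge0$ we have $\max_i|X_k^i-x^*|\le C_*a^{\min\{k,K\}}$, and the $X_k^i$ converge to a common limit as $k\to\infty$.
\end{enumerate}
\end{thm}

\begin{rmk}\label{rmk:main}
Accuracy $\varepsilon$ corresponds to $K=\lceil\log\varepsilon/\log a\rceil$, which gives the bounds announced in the Introduction. By \eqref{gamma}, condition \eqref{faster} holds for equal drifts whenever $0<b_2\le a$. If $b_1=0$ and $\alpha=\beta=\infty$, no parameter other than $N$ depends on $K$. For fixed $\delta$ and large $N$, the limit in (b) is then within $\exp(-c(N/\log N)^{1/d})$ of $x^*$ for the plain consensus point, and within $\exp(-e^{cN})$ for the extrapolated one.
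\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta=\eta_0/L$. The constants $c,C$ below do not depend on $\eta_0$ or $C_*$. We first take $\eta_0$ small and then $C_*$ large. In particular, the weights resolve the scale $\eta a^k$ for every $k\le K$.

\medskip\noindent\textbf{Step 1: a team for each worst case.}
By (iii), the open cone $\{u:\langle g_l-g_{l'},u\rangle>0\text{ for all }l'\ne l\}$ is nonempty. By (iv), it contains a point $u_l$ such that no coordinate of $q_l:=A_lu_l$ vanishes. Set
\[
\kappa=\frac{1-a}8\min_{l,\nu}|q_{l,\nu}|.
\]
Choose $\theta>0$ so that, for all $l$, the ball $B(u_l,3\theta)$ lies in the cone and $3\theta\|A_l\|\le\kappa/2$. Now multiply $\theta$ and all $u_l$, and hence $q_l$ and $\kappa$, by one small factor. First-order expansion at $0$ then gives, for all $s\in(0,1]$ and $x\in sB(u_l,3\theta)$,
\begin{equation}\label{cone}
\phi_l(x)-\phi_{l'}(x)\ge cs\quad(l'\ne l),\qquad|y_l(x)-y_l^*-sq_l|\le\kappa s.
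\end{equation}
We may also assume that $5\theta\le r_0$, $|u_l|+3\theta\le r_0$, $|q_l|\le1/2$ and $B(y_l^*,2|q_l|/a)\subset\CY$. Define the teams
\[
I_l=\{i:X_0^i\in B(u_l,\theta)\}.
\]

\noindent\textbf{Step 2: the $X$-population contracts almost rigidly.}
Let $\mu_k=\max_{i,\nu}|\chi^i_{k,\nu}-a|$ and $\bar\mu=2b_1\sqrt{\log(8Nd_1/\delta)}$. If $b_1>0$, then $\EE\exp(\mu_k^2/(4b_1^2))\le\sqrt2Nd_1$. Markov's inequality gives $\PP(\sum_{j<k}\mu_j^2>k\bar\mu^2)\le(\delta/5)^k$. So, by Cauchy--Schwarz, with probability at least $1-\delta/4$,
\begin{equation}\label{noise}
\sum_{j<k}\mu_j\le k\bar\mu\qquad\text{for all }k\ge1.
\end{equation}
This is trivial if $b_1=0$. Let $\Omega$ be the event that \eqref{noise} holds and every point of $B(0,2\theta)$ lies within $\eta$ of some $X_0^i$. Covering this ball by $C\eta^{-d_1}$ balls of radius $\eta/2$ gives
\[
\PP(\Omega^c)\le\delta/4+C\eta^{-d_1}\exp(-cN\eta^{d_1}).
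\]

Let $\Delta_k$ be the diameter of $S_k=\conv\{X_k^1,\dots,X_k^N,P_{k-1}\}$, and put $F_k(x)=ax+(1-a)M_k$. Since $|X_k^i-M_k|\le\Delta_k/(1-a)$, we have
\[
X^i_{k+1}=\Pi_\CX[F_k(X_k^i)+n_k^i],\qquad|n_k^i|\le\mu_k\Delta_k/(1-a).
\]
Moreover $P_k\in F_k(S_k)$, because $P_k=F_k(P_k)$ in the plain case and $P_k=F_k(P_{k-1})$ in the extrapolated case. The projection is nonexpansive and fixes $P_k$, so $\Delta_{k+1}\le(a+C\mu_k)\Delta_k$. On $\Omega$ this yields $\Delta_k\le a^ke^{C\bar\mu k}\diam\CX$. By \eqref{size}, $K\bar\mu\le C/(C_*L)$. For large $C_*$ we obtain, on $\Omega$,
\begin{equation}\label{diam}
\Delta_k\le2a^k\diam\CX\quad(k\le K),\qquad\sum_{k\ge K}\Delta_k\le Ca^K,\qquad\sum_{k<K}a^{-k-1}|n_k^i|\le\eta.
\end{equation}
Consequently, for $k\le K$ and as long as the projection has not moved particle $i$,
\begin{equation}\label{rigid}
|a^{-k}X_k^i-X_0^i-z_k|\le\eta,\qquad z_k:=(1-a)\sum_{j<k}a^{-j-1}M_j.
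\end{equation}
In the extrapolated case the sum telescopes to $z_k=a^{-k}P_{k-1}-P_0$. In both cases $z_0=0$ and
\begin{equation}\label{shift}
|z_k|\le\frac{2L}a\max_{0\le j<k}a^{-j}|P_j|\qquad(1\le k\le K).
\end{equation}

\noindent\textbf{Step 3: a net of responses keeps the swarm on course.}
Put $\Lambda=C_0(2\diam\CX+1)$ and
\[
W_k=\{y\in\CY:\dist(y,\CY^*)\le\Lambda a^k\}.
\]
Let $\mc W_k$ be the event that every point of $W_k$ lies within $\eta a^k$ of some $Y_k^j$, and let $\mc G_k=\Omega\cap\mc W_0\cap\dots\cap\mc W_k$. We show by induction on $k\le K$ that
\begin{equation}\label{course}
|P_k|\le5C_1\eta a^k\qquad\text{on }\mc G_k.
\end{equation}
Assume this for all earlier times, and take $\eta_0$ small enough that $3\eta\le\theta$ and $5\eta\le\bar h$. By \eqref{shift}, $|z_j|\le10C_1\eta_0/a\le\theta$ for $j\le k$. A particle with $|X_0^i|\le r_0-2\theta$ therefore stays in $B(0,r_0)$ up to time $k$ without being projected, and \eqref{rigid} applies to it.

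Let $e$ be a unit vector. On $\Omega$ some $X_0^i$ lies within $\eta$ of $3\eta e-z_k$, and then $|a^{-k}X_k^i-3\eta e|\le2\eta$. This particle satisfies $|X_k^i|\le5\eta a^k$ and $\langle X_k^i,e\rangle>0$. As $e$ is arbitrary, the separation theorem gives hypothesis (a) of Proposition \ref{prop:laplace} with $h=5\eta a^k$. By \eqref{diam} we also get
\begin{equation}\label{allX}
\max_i|X_k^i|\le(2\diam\CX+1)a^k.
\end{equation}
By Lemma \ref{lem:local}, $W_k$ thus contains all maximizers of $\TE(x,\cdot)$ for $x\in\conv\{X^i_k\}$. So $\mc W_k$ gives hypothesis (b), and \eqref{course} follows.

If $i\in I_l$, then \eqref{rigid} gives $X_k^i\in a^kB(u_l,3\theta)$. Apply Lemma \ref{lem:response} at $x=X_k^i$ with $\rho=\eta a^k$. For small $\eta_0$, the first part of \eqref{cone} forces the index in \eqref{response} to be $l$. The second part then gives
\begin{equation}\label{target}
|a^{-k}(R_k^i-y_l^*)-q_l|\le2\kappa\qquad\text{on }\mc G_k,\text{ for }i\in I_l.
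\end{equation}

\noindent\textbf{Step 4: many team members lag behind their targets.}
For $i\in I_l$ and a coordinate $\nu$, write
\[
V_k=a^{-k}(Y_k^i-y_l^*)_\nu,\qquad e_k=a^{-k}(R_k^i-y_l^*)_\nu,\qquad q=q_{l,\nu},\qquad\psi_k=\psi^i_{k,\nu}.
\]
Call $i$ \emph{active} at time $k$ if $|aV_k-q|\le3\kappa$ in every coordinate. All points of $\R^{d_2}$ satisfying this condition lie in $B(y_l^*,2|q_l|/a)\subset\CY$. Since $(1-a)|q|\ge8\kappa$, \eqref{target} shows that on $\mc G_k$ an active particle satisfies
\begin{equation}\label{lag}
3\kappa\le|V_k-e_k|\le C\qquad\text{in every coordinate}.
\end{equation}

We now give a sufficient condition for activity that involves only the particle's own noise. Before projection,
\begin{equation}\label{Vrec}
aV_{k+1}=e_k+\psi_k(V_k-e_k),
\end{equation}
and the projection can only decrease $|V_{k+1}|$. By \eqref{target}, $|e_j|\le1$ for $j\le k$ on $\mc G_k$. Hence $|V_k|\le U_k$ on $\mc G_k$, where
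\[
U_0=\diam\CY,\qquad U_{k+1}=a^{-1}\big(1+|\psi_k|(U_k+1)\big).
\]
By \eqref{faster} there is $s\in(0,1]$ with $\vartheta:=\EE|\psi_k/a|^s<1$. Thus $\EE U_{k+1}^s\le a^{-s}+\vartheta(\EE U_k^s+1)$, so these moments are bounded. Choose $\bar U$ with $\PP(U_k\le\bar U)\ge1/2$ for all $k$.

Let $\mc A_{0}^{i,l}$ be the event that $i\in I_l$ and $i$ is active at time $0$. Let $\mc A_{k+1}^{i,l}$ be the event that $i\in I_l$ and that, in every coordinate,
\[
U_k\le\bar U\qquad\text{and}\qquad|\psi_k|\le\kappa/(\bar U+1).
\]
On $\mc G_k\cap\mc A^{i,l}_{k+1}$, \eqref{target} and \eqref{Vrec} give $|aV_{k+1}-q|\le3\kappa$ before projection. The projection then does nothing, and $i$ is active at time $k+1$.

For fixed $k$ and $l$, the events $\mc A_k^{i,l}$, $i\in[N]$, are independent and have probability at least $c$. Here we use $b_2>0$. Let $\mc T_k$ be the event that, for each $l$, at least $cN/2$ of them occur. Chernoff's bound gives $\PP(\mc T_k^c)\le me^{-cN/8}$.

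\medskip\noindent\textbf{Step 5: the active particles renew the net.}
Let $\mc F_k$ be generated by the initial data, all the $\chi_j^i$, and the $\psi_j^i$ with $j<k$. The event $\mc G_k\cap\mc T_k$ belongs to $\mc F_k$, and on it each team has at least $cN$ active members at time $k$.

Given $\mc F_k$, their next $Y$-positions before projection are independent Gaussian vectors with independent coordinates. By \eqref{target} and \eqref{lag}, the means lie within $Ca^k$ of $y_l^*$ and the standard deviations lie in $[ca^k,Ca^k]$. Their densities are therefore at least $ca^{-kd_2}$ on $B(y_l^*,(\Lambda+1)a^k)$.

Cover $W_{k+1}$ by $C\eta^{-d_2}$ balls of radius $\eta a^{k+1}/2$ centered in $W_{k+1}$. Each meets $\CY$ in a set of volume at least $c(\eta a^k)^{d_2}$. Each active member of the appropriate team lands in that set with probability at least $c\eta^{d_2}$. If all these sets are hit, then $\mc W_{k+1}$ holds. Hence
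\[
\PP(\mc G_k\cap\mc T_k\cap\mc W_{k+1}^c)\le C\eta^{-d_2}\exp(-cN\eta^{d_2}).
\]
The initial density gives the same bound for $\PP(\mc W_0^c)$. Summing over $k$ and using \eqref{size},
\[
\PP(\mc G_K^c)\le\delta/4+CK\eta^{-d}\exp(-cN\eta^d)\le\delta.
\]

On $\mc G_K$, the three errors in (a) are at most $C\eta a^k\le ra^k$, by \eqref{course}, Proposition \ref{prop:laplace} and $\mc W_k$. For $k\le K$, the bound in (b) is \eqref{allX}. For later times, note that $|P_k-P_{k-1}|\le\Delta_k$ and $|X_k^i-P_k|\le\Delta_k$. The second bound in \eqref{diam} then gives the rest of (b).
\end{proof}

\section{Global convergence at critical noise}\label{sec:critical}

Theorem \ref{thm:main} requires weak noise in the $X$-population. When the worst case is unique there is a second efficient regime, in which both populations may use the same strong noise. By \eqref{gamma}, for each $a\in(0,1)$ there is a critical $b\in(1,2)$ with $\gamma(a,b)=0$. At this value the logarithmic distance from a particle to its target behaves like a centered random walk, so the swarm occupies many scales at once.

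We need a small-deviation estimate of a standard kind, proved in the Appendix.

\begin{lem}\label{lem:walk}
Let $(a,b)\in[0,1]\times[1,2]$, and let $(S_j)$ be a random walk from $0$ with steps distributed as $\log|a+bZ|-\gamma(a,b)$. For $0\le j\le n$ put $\omega_j=\sqrt{1+\min\{j,n-j\}}$. If $f_0=0$ and $|f_{j+1}-f_j|\le6/\omega_j$, then
\[
\PP\big(|S_j-f_j|\le\omega_j/2\text{ for all }j\le n\big)\ge(n+2)^{-C}
\]
with an absolute constant $C$.
\end{lem}

\begin{thm}\label{thm:critical}
Let $\TE$ satisfy Assumption \ref{assum}(i)--(iii) with $m=1$. Use Gibbs weights and the plain consensus point. There is a constant $C_*$ with the following property. Let $K\ge2$ be an integer, $\delta\in(0,1/2)$, $a_1,a_2\in(0,1)$ and $b_1,b_2\in[1,2]$. Suppose that
\[
|\gamma(a_1,b_1)|\le K^{-1/2},\qquad|\gamma(a_2,b_2)|\le K^{-1/2},\qquad N\ge K^{C_*}\log(1/\delta),
\]
and that the weights resolve the scale $e^{-C_*\sqrt K}$. Then with probability at least $1-\delta$,
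\[
|P_k-x^*|+|R_k(P_k)-y_1^*|\le e^{-\sqrt k}\qquad\text{for all }k\le K.
\]
\end{thm}

Taking $K=\lceil\log^2(1/\varepsilon)\rceil$ gives polylogarithmic cost. The theorem concerns the output only and does not assert that the particles reach consensus.

\begin{proof}
Translate so that also $y_1^*=0$. Choose $r\le1$ with $[-2r,2r]^{d_1}\subset\CX$ and $[-2r,2r]^{d_2}\subset\CY$. For a small constant $\tau_0$, put
\[
\tau=\tau_0/K,\qquad\ell_k=4\sqrt{k+1},\qquad h_k=\tau^2re^{-\ell_k}.
\]
For large $C_*$ the weights resolve all scales $h_k$ with $k\le K$. Let $\mc H_k$ be the event that, for every $j\le k$, some $|X_j^i|\le h_j$ and every $y\in\CY$ lies within $h_j+\bar h|y|/C_0$ of some $Y_j^i$. On $\mc H_k$, Lemma \ref{lem:local} and Proposition \ref{prop:laplace} give
\begin{equation}\label{crit1}
|M_j|\le C_1h_j,\qquad|R_j^i|\le C_1(h_j+|X_j^i|),\qquad|R_j(P_j)|\le Ch_j\qquad(j\le k).
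\end{equation}
It therefore suffices to show that $\PP(\mc H_0^c)$ and each $\PP(\mc H_n\setminus\mc H_{n+1})$, $n<K$, are at most $K^C\exp(-N/K^C)$. For $\mc H_0$ this follows from the initial density and a covering argument. Fix $n<K$.

\medskip\noindent\textbf{Step 1: pairs whose noise leads to a prescribed scale.}
For $t\in\{0,1/K,\dots,1\}$, and with $\omega_j$ as in Lemma \ref{lem:walk}, put $f_j=\omega_j+t(\ell_j-4\omega_j)$. Then $f_0=1$ and $\omega_j\le f_j\le\ell_j-3\omega_j$. Define
\[
\hat X_j^i=X_0^i\odot\chi_0^i\odot\dots\odot\chi_{j-1}^i,\qquad\hat Y_j^i=Y_0^i\odot\psi_0^i\odot\dots\odot\psi_{j-1}^i.
\]
Say that $i$ has \emph{type $t$} if, for all $j\le n$ and all coordinates,
\begin{equation}\label{type}
\Big|\log\frac r{|\hat Y^i_{j,\nu}|}-f_j\Big|\le\omega_j,\qquad\Big|\log\frac{\tau r}{|\hat X^i_{j,\nu}|}-f_j-2\omega_j\Big|\le\omega_j.
\end{equation}
With probability at least $c\tau^{d_1}$, all left sides are at most $1/2$ at $j=0$. The increments of $f_j$ and of $f_j+2\omega_j$ have modulus at most $5/\omega_j$, and both Lyapunov exponents have modulus at most $1/\omega_j$. Lemma \ref{lem:walk}, applied in each coordinate, shows that $i$ has type $t$ with probability at least $K^{-C}$. These events are independent over $i$. So, outside an event of probability $K^C\exp(-N/K^C)$, there are at least $N/K^C$ pairs of each type.

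\medskip\noindent\textbf{Step 2: these pairs follow their noise.}
Let $i$ have type $t$, and work on $\mc H_n$. The sequences $\ell_j$ and $f_j+\omega_j$ have bounded increments. Hence \eqref{type} gives, for all coordinates $\nu,\nu'$ and all $j'\in\{j,j+1\}$ with $j'\le n$,
\begin{equation}\label{order}
h_j\le C\tau|\hat X^i_{j',\nu}|,\qquad|\hat X^i_{j,\nu}|\le C\tau|\hat Y^i_{j',\nu'}|,\qquad|\hat Y^i_{j,\nu'}|\le r.
\end{equation}
As long as no projection occurs, \eqref{scheme} gives the identity
\[
\frac{X^i_{j+1,\nu}}{\hat X^i_{j+1,\nu}}-\frac{X^i_{j,\nu}}{\hat X^i_{j,\nu}}=M_{j,\nu}\Big(\frac1{\hat X^i_{j+1,\nu}}-\frac1{\hat X^i_{j,\nu}}\Big).
\]
By \eqref{crit1} and \eqref{order} the right side has modulus at most $C\tau$, with $C$ independent of $\tau_0$. For small $\tau_0$, induction shows that the ratios stay in $[1/2,3/2]$ and that no projection occurs up to time $n$. The same argument, with $R_j^i$ in place of $M_j$, then applies to $Y^i_{j,\nu}/\hat Y^i_{j,\nu}$.

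Put $\rho_t=re^{-t(\ell_n-4)}$. Since $\omega_n=1$, we conclude that
\begin{equation}\label{final}
|R_n^i|\le\rho_t,\qquad c\le\frac{|(Y_n^i-R_n^i)_\nu|}{\rho_t}\le C,\qquad|M_n|\le\tau\rho_t,\qquad c\le\frac{|(X_n^i-M_n)_\nu|}{\tau\rho_t}\le C.
\end{equation}

\noindent\textbf{Step 3: one more step restores the net.}
Condition on the history up to time $n$, which determines $\mc H_n$ and the types. Note that $e^{-6}\tau^2\rho_1\le h_{n+1}\le\tau^2\rho_1$. By \eqref{final}, each pair of type $1$ independently achieves $|X^i_{n+1}|\le h_{n+1}$ with probability at least $c\tau^{d_1}$.

Put $\Lambda=\diam\CY/r$. For a pair of type $t$, the next $Y$-position before projection has density at least $c\rho_t^{-d_2}$ on $B(0,(\Lambda+1)\rho_t)$. Fix a small $c'>0$ and argue as in Step 5 of the preceding proof. Outside an event of probability $K^C\exp(-N/K^C)$, some $|X^i_{n+1}|\le h_{n+1}$, and for each $t$ every point of $\CY\cap B(0,\Lambda\rho_t)$ lies within $c'\tau^2\rho_t$ of some $Y^i_{n+1}$.

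Given $y\in\CY$, take the largest $t$ with $|y|\le\Lambda\rho_t$. Consecutive values of $\rho_t$ differ by a factor of at most $e^4$, so either $t=1$ or $\rho_t\le C|y|$. In both cases $c'\tau^2\rho_t\le h_{n+1}+\bar h|y|/C_0$. Thus $\mc H_{n+1}$ holds.
\end{proof}

\section{Ridges and benchmark problems}\label{sec:ridge}

\subsection{A lower bound for best-particle selection}

When $2\le m\le d_1$, the envelope has a ridge as in Example \ref{ex2}, and \eqref{growth} fails. We show that the corresponding restriction in Definition \ref{def:resolve} reflects a real obstruction.

The $g_l$ span a space of dimension $m-1<d_1$, so there is a unit vector $v$ orthogonal to all of them. Put
\[
\TE_t(x,y)=\TE(x,y)-t\langle v,x\rangle.
\]
By Proposition \ref{prop:generic}, $\TE_t$ satisfies Assumption \ref{assum} for small $t$. Let $x_t^*$ be the minimizer of its envelope.

\begin{thm}\label{thm:ridge}
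Let $\TE$ satisfy Assumption \ref{assum} with $2\le m\le d_1$, and suppose that no coordinate of any $g_l$ vanishes. There are $r,t_0,C>0$ with the following property. Run \eqref{scheme} on $\TE_t$ with Gibbs weights, $\alpha=\beta=\infty$, either consensus point, and any parameters with $b_1>0$. For $K\ge1$ and $\varepsilon>0$, let $\mc S_t$ be the event that $|P_K-x_t^*|\le\varepsilon$ and
\[
|P_k-x^*|\le r,\qquad\dist(R_k(P_k),\CY^*)\le r\qquad\text{for all }k\le K.
\]
Then
\[
\frac1{t_0}\int_0^{t_0}\PP(\mc S_t)\,dt\le C\big(N^2K(1+1/b_1)\,\varepsilon\big)^{1/4}.
\]
\end{thm}

\begin{rmk}
For small $t$, conclusion (a) of Theorem \ref{thm:main} for $\TE_t$, with radius $r/2$, implies $\mc S_t$ with $\varepsilon=a^K$. For best-particle selection, that conclusion therefore forces $N^2K(1+1/b_1)\ge c/\varepsilon$ if it is to hold for most $t$. The theorem says nothing about $b_1=0$, or about runs whose output leaves the neighborhood of the solution set.
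\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
In the Appendix we show that the system \eqref{kkt} has an invertible Jacobian and determines the minimizer for all nearby objectives. Hence $t\mapsto x_t^*$ is $C^1$. Differentiating at $t=0$ gives $H\dot x+\sum_l\dot w_lg_l=v$, where $H=\sum_lw_l\nabla^2\phi_l(x^*)$. Thus $\langle v,H\dot x\rangle=1$ and $\dot x\ne0$. For small $t_0$ it follows that $|x_t^*-x_{t'}^*|\ge c|t-t'|$ on $[0,t_0]$.

Choose $r$ and $t_0$ so that $B(x^*,r)$ is interior to $\CX$, and so that each $\partial_{x_\nu}\TE_t$ has constant sign and modulus at least $c$ on each set $B(x^*,r)\times B(y_l^*,r)$. For the run with parameter $t$, put
\[
\Phi_{k,l}(x)=\max\{\TE_t(x,Y_k^j):|Y_k^j-y_l^*|\le r\}
\]
whenever this set is nonempty. Along every coordinate segment in $B(x^*,r)$, the function $\Phi_{k,l}$ is monotone, with slope at least $c$ in modulus.

Couple all runs through the same initial data and noise. The tilt does not affect the choice of responses, so two runs agree until their estimates $P_k$ first differ. Suppose that $|x_t^*-x_{t'}^*|>2\varepsilon$ and that $\mc S_t\cap\mc S_{t'}$ occurs. Then the estimates first differ at some $k\le K$, where the two runs select distinct points $X_k^i$ and $X_k^{i'}$ from the same configuration. Each is optimal for its own tilt. So for some $l,l'$,
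\begin{equation}\label{tie}
X_k^i\ne X_k^{i'},\qquad X_k^i,X_k^{i'}\in B(x^*,r),\qquad|\Phi_{k,l}(X_k^i)-\Phi_{k,l'}(X_k^{i'})|\le|t-t'|\,|X_k^i-X_k^{i'}|.
\end{equation}
For fixed indices, this is an event for the run with parameter $t$ alone. We claim that its probability is at most $C|t-t'|(1+1/b_1)$.

For $k=0$ this follows from monotonicity, since one coordinate of $X_0^i$ has bounded conditional density given all other initial data. For $k\ge1$, condition on the history up to time $k-1$ and on all $\psi^j_{k-1}$. This fixes the functions $\Phi_{k,l}$. Let $\rho$ be the largest modulus of a coordinate of $X^i_{k-1}-M_{k-1}$ or $X^{i'}_{k-1}-M_{k-1}$. If $\rho=0$, then \eqref{tie} fails. Otherwise we may assume by symmetry that $\rho$ is attained by coordinate $\nu$ of particle $i$.

Write $\chi^i_{k-1,\nu}=a_1+b_1Z$, and let $Z'$ collect the other standardized entries of $\chi^i_{k-1}$ and $\chi^{i'}_{k-1}$. Then
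\[
|X_k^i-X_k^{i'}|\le C\rho(1+b_1|Z|+b_1|Z'|).
\]
Given $Z'$, the values of $Z$ with $X_k^i\in B(x^*,r)$ form an interval. On it $\Phi_{k,l}(X_k^i)$ is monotone in $Z$, with slope at least $cb_1\rho$ in modulus. For each integer $n$, the values $Z\in[n,n+1]$ satisfying \eqref{tie} therefore have measure at most $C|t-t'|(1/b_1+|n|+1+|Z'|)$. Integration against the Gaussian densities proves the claim.

Put $Q=N^2K(1+1/b_1)$. A union bound gives $\PP(\mc S_t\cap\mc S_{t'})\le CQ|t-t'|$ whenever $|t-t'|>C\varepsilon$. For an interval $J\subset[0,t_0]$ of length $\tau$, Cauchy--Schwarz gives
\[
\Big(\frac1\tau\int_J\PP(\mc S_t)\,dt\Big)^2\le\frac1{\tau^2}\int_J\int_J\PP(\mc S_t\cap\mc S_{t'})\,dt\,dt'\le C\Big(Q\tau+\frac\varepsilon\tau\Big).
\]
We may assume $Q\varepsilon\le1$. Divide $[0,t_0]$ into $\lceil\sqrt{Q/\varepsilon}\,\rceil$ equal intervals and average over them.
\end{proof}

\subsection{Nonconvex-nonconcave benchmark problems}

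We check that the three test problems of \cite[Section 4]{BHQ} satisfy Assumption \ref{assum}.

\begin{itemize}
\item \emph{Problem A.} Here $\TE=f(x)+10xy-f(y)$ on $[-4,4]^2$, with $f(z)=z^4-10z^2+9$. At $x=0$ the maximizers are $\pm\sqrt5$, and they are nondegenerate. Testing with them gives
\[
\BE(x)-\BE(0)\ge x^4-10x^2+10\sqrt5|x|\ge10|x|.
\]
We have $m=2$, $g_\pm=\pm10\sqrt5$ and $\partial^2_{xy}\TE=10$.

\item \emph{Problem B.} Here $\TE=x(y-0.45)+f(x)-f(y)$ on $[-1.5,1.5]^2$, with $f(z)=z^2/4-z^4/2+z^6/6\ge-z^2/8$. At $x=0$ the maximizers are $\pm(1+2^{-1/2})^{1/2}$, and they are nondegenerate. Testing with them gives $\BE(x)-\BE(0)\ge0.85|x|-x^2/8\ge|x|/2$. We have $m=2$, $g_-<0<g_+$ and $\partial^2_{xy}\TE=1$.

\item \emph{Problem C.} Here $\TE=(4x^2-(y-3x+0.05x^3)^2-0.1y^4)e^{-0.01(x^2+y^2)}$ on $[-2,2]^2$. The only maximizer at $x=0$ is $y=0$. For $x\ne0$, the value $\TE(x,x)$ is a positive multiple of $0.1x^4-0.0025x^6>0$. The quadratic part of $\TE$ at the origin is $4x^2-(y-3x)^2$. So the assumption holds with $m=1$ and $A_1=3$.
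\end{itemize}

The experiments in \cite{BHQ} use $\Delta t=0.1$, $\lambda=1$ and $\sigma=1.5$, that is, $a_1=a_2=0.9$ and $b_1=b_2\approx0.47$. These values satisfy \eqref{faster}. Theorem \ref{thm:main} therefore applies to all three problems with $\alpha=\beta=\infty$, once $N$ and $b_1$ are chosen as in \eqref{size}. Theorem \ref{thm:critical} applies to Problem C at the critical noise level.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Limits of solutions of uniformly convergent objectives are solutions, so $\mc O$ is open.

\medskip\noindent\textbf{Openness.}
Let $\TE$ satisfy Assumption \ref{assum}, and put $H=\sum_lw_l\nabla^2\phi_l(x^*)$. By (iii), the set $\{\phi_1=\dots=\phi_m\}$ is a manifold near $x^*$ with tangent space $T=\{g_1,\dots,g_m\}^\perp$. On it $\BE$ equals $\sum_lw_l\phi_l$, whose gradient vanishes at $x^*$. By (i), $H$ is thus positive definite on $T$. Consider the system
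\begin{equation}\label{kkt}
\sum_lw_l\nabla\phi_l(x)=0,\qquad\phi_1(x)=\dots=\phi_m(x),\qquad\sum_lw_l=1.
\end{equation}
A vector $(\dot x,\dot w)$ in the kernel of its Jacobian at $(x^*,w)$ satisfies $\dot x\in T$ and $\langle\dot x,H\dot x\rangle=0$. So $\dot x=0$, and then $\dot w=0$ by affine independence. The Jacobian is therefore invertible.

For an objective close to $\TE$ in $C^2$, the envelope on a fixed ball around $x^*$ is $\max_l\tilde\phi_l$, with $\tilde\phi_l$ close to $\phi_l$ in $C^2$. The corresponding system \eqref{kkt} has a solution $(\tilde x,\tilde w)$ near $(x^*,w)$. Choose $\Lambda$ so that $H+2\Lambda\sum_l(g_l-g_1)(g_l-g_1)^\top$ is positive definite, and put
\[
\Psi=\sum_l\tilde w_l\tilde\phi_l+\Lambda\sum_l(\tilde\phi_l-\tilde\phi_1)^2.
\]
On a smaller fixed ball, $\Psi$ is strongly convex and has its minimum at $\tilde x$. Moreover,
\[
\max_l\tilde\phi_l-\sum_l\tilde w_l\tilde\phi_l\ge\big(\min_l\tilde w_l\big)\big(\max_l\tilde\phi_l-\min_l\tilde\phi_l\big).
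\]
The last factor is small on this ball, so $\max_l\tilde\phi_l\ge\Psi$ there, with equality at $\tilde x$. This proves (i) on the ball. Outside it, (i) follows from uniform closeness to $\BE$. Conditions (ii)--(iv) persist by continuity, with the same $m$.

\medskip\noindent\textbf{Density.}
Polynomials are dense in $C^2(\CX\times\CY)$. Let $V$ be the space of polynomials of degree at most $n$, where $n$ is large enough that $2$-jets can be prescribed freely at any $d_1+2$ distinct points. For $m\le d_1+1$, consider the tuples $(\TE,x,y_1,\dots,y_m,w)$ with $\TE\in V$, distinct $y_l$, and a positive probability vector $w$, such that for all $l$
\[
\nabla_y\TE(x,y_l)=0,\qquad\TE(x,y_l)=\TE(x,y_1),\qquad\sum_{l'}w_{l'}\nabla_x\TE(x,y_{l'})=0.
\]
The variables $(x,y_1,\dots,y_m,w)$ range over a set of dimension $d_1+md_2+m-1$. For each choice of them, the equations impose the same number of independent linear conditions on $\TE$. The tuples thus form a semialgebraic set of dimension at most $\dim V$. Each of the following extra requirements lowers this bound by at least one.
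\begin{enumerate}[(a)]
\item At some $(x,y_l)$, the matrix $\nabla^2_{yy}\TE$ is singular, or its adjugate times $\nabla^2_{yx}\TE$ has a zero row. This is a proper algebraic condition on the second derivatives, which are still free.
\item A further point $y_{m+1}$ satisfies the first two equations. This adds $d_2$ variables and $d_2+1$ independent conditions.
\end{enumerate}
Projections do not increase the dimension of semialgebraic sets \cite[Section 2.8]{BCR}. Hence almost every $\TE\in V$ admits no tuple satisfying (a) or (b).

Take such an $\TE$ in $\mc O$, and a minimizer $x^*$ of $\BE$. By Danskin's formula, the directional derivative of $\BE$ at $x^*$ in direction $u$ is the maximum of $\langle\nabla_x\TE(x^*,y),u\rangle$ over the maximizers $y$. It is nonnegative for all $u$, so $0$ is a convex combination of these gradients. A combination with the fewest terms has positive weights and affinely independent gradients, which gives (iii). Since (b) fails, there are no other maximizers. Since (a) fails, (ii) and (iv) hold. Finally, adding $t|x-x^*|^2$ with arbitrarily small $t>0$ gives (i) and leaves (ii)--(iv) unchanged.
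\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
By halving repeatedly from the midpoint towards both ends, cut $[0,n]$ into $O(\log(n+2))$ blocks with integer endpoints and the following property. If $w$ is the minimum of $\omega$ on a block, then its length lies in $[w^2/2,w^2]$ and $\omega\le\sqrt2w$ on it.

Suppose that $|S-f|\le\omega/4$ at the left end of a block, as is true at time $0$. On this block, require $S-f$ to stay within $w/8$ of the straight line from its initial value to $0$. Then $|S-f|\le(\sqrt2/4+1/8)w\le\omega/2$ throughout the block, and $|S-f|\le\omega/4$ at its right end.

The requirement asks the walk to follow, within $w/8$ and for at most $w^2$ steps, a path with increments at most $7/w$ in modulus. Its probability is bounded below by an absolute constant. For bounded $w$, this holds because the step density is positive and jointly continuous in its argument and in $(a,b)$. Suppose next that the probabilities tended to zero along a sequence with $w\to\infty$. Pass to a subsequence on which $(a,b)$ and, by Arzel\`a--Ascoli, the diffusively rescaled paths converge. The steps have bounded third moments and variances bounded below, so the rescaled walks converge in law to a nondegenerate Brownian motion. That process stays within $1/16$ of the limiting path with positive probability, a contradiction.

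Multiplying over the blocks proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akimoto} Y. Akimoto, \emph{Saddle point optimization with approximate minimization oracle}, arXiv:2103.15985 (2021).

\bibitem{BDEZ} E. Bayraktar, Z. Ding, I. Ekren and H. Zhou, \emph{Uniform-in-time propagation of chaos for consensus-based minimax algorithm}, arXiv:2602.14403 (2026).

\bibitem{Blackwell} T. Blackwell, \emph{A study of collapse in bare bones particle swarm optimization}, IEEE Trans. Evol. Comput. 16 (2012).

\bibitem{BF} J. W. Blankenship and J. E. Falk, \emph{Infinitely constrained optimization problems}, J. Optim. Theory Appl. 19 (1976).

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BHQ} G. Borghi, H. Huang and J. Qiu, \emph{A particle consensus approach to solving nonconvex-nonconcave min-max problems}, arXiv:2407.17373 (2024).

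\bibitem{BHW} J. Byeon, S.-Y. Ha and J.-H. Won, \emph{Discrete consensus-based optimization}, preprint (2024).

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. 28 (2018).

\bibitem{CSRKE} Y. Chao, X. Sun, K. Riedl, M. Khadiv and J. Etesami, \emph{Convergence of consensus-based particle methods for nonconvex bi-level optimization}, arXiv:2605.19667 (2026).

\bibitem{DRWW} M. Dietzfelbinger, J. E. Rowe, I. Wegener and P. Woelfel, \emph{Tight bounds for blind search on the integers and the reals}, Combin. Probab. Comput. 19 (2010).

\bibitem{FP} S. G. Ficici and J. B. Pollack, \emph{A game-theoretic memory mechanism for coevolution}, Proc. GECCO (2003).

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, \emph{From consensus-based optimization to evolution strategies: proof of global convergence}, arXiv:2602.11677 (2026).

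\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. 34 (2024).

\bibitem{HHKK} M. Herty, Y. Huang, D. Kalise and H. Kouhkouh, \emph{A multiscale consensus-based algorithm for multi-level optimization}, arXiv:2407.09257 (2024).

\bibitem{HK} R. Hettich and K. O. Kortanek, \emph{Semi-infinite programming: theory, methods, and applications}, SIAM Rev. 35 (1993).

\bibitem{HQR} H. Huang, J. Qiu and K. Riedl, \emph{Consensus-based optimization for saddle point problems}, arXiv:2212.12334 (2022).

\bibitem{HW} H. Huang and J. Warnett, \emph{Well-posedness and mean-field limit estimate of a consensus-based algorithm for min-max problems}, arXiv:2602.12886 (2026).

\bibitem{KLT} T. G. Kolda, R. M. Lewis and V. Torczon, \emph{Optimization by direct search: new perspectives on some classical and modern methods}, SIAM Rev. 45 (2003).

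\bibitem{Lehre} P. K. Lehre, \emph{Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function}, arXiv:2206.15238 (2022).

\bibitem{Madsen} K. Madsen, \emph{An algorithm for minimax solution of overdetermined systems of non-linear equations}, J. Inst. Math. Appl. 16 (1975).

\bibitem{MGB} H. B. McMahan, G. J. Gordon and A. Blum, \emph{Planning in the presence of cost functions controlled by an adversary}, Proc. ICML (2003).

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017).

\bibitem{Popov} L. D. Popov, \emph{A modification of the Arrow--Hurwicz method for search of saddle points}, Math. Notes 28 (1980).

\end{thebibliography}
\end{document}
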